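# Optimal Tradeoffs Between Win Rate, KL Divergence, and Compute in Test-Time Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A test-time alignment method is judged by its reward or win rate, its KL divergence from the reference policy, and the number of generations it spends. Beirami et al. (2025) asked for a method that is Pareto optimal in all three. We show that best-of-$n$ can be far from optimal: to approach the loss rate of a sampler that uses $N$ generations, it may need order $N^2$ generations and twice the KL divergence. We then give a two-parameter combination of best-of-$n$ and rewind-and-repeat that competes with every sampler, even one that knows the reward distribution of every prompt. It has no larger KL divergence, at most $1+\eta$ times the loss rate, and $O(1/\eta)$ times the expected number of generations. We prove that this overhead is optimal up to a constant. The optimal overhead is also $\Theta(1/\eta)$ for expected reward, and it is $\Theta(1/\eta^2)$ for arbitrary pairwise judges. Finally, we sample exactly from the KL-regularized win rate optimum under any judge, and show that no exact black-box sampler uses fewer generations on any prompt.

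## 1. Introduction

Alignment steers a reference model $\pi_{\rm ref}$ toward preferred responses, while a KL constraint protects what the model could already do (Stiennon et al., 2020; Ouyang et al., 2022). Best-of-$n$ does this without training, by keeping the highest scoring of $n$ responses. Beirami et al. (2025) bounded its KL divergence by $\log n-(n-1)/n$ and its win rate by $n/(n+1)$, and showed that both bounds are loose when responses repeat. They also studied rewind-and-repeat, which resamples until a reward threshold is met. In their comparisons, best-of-$n$ made better use of KL divergence and rewind-and-repeat made better use of compute. They closed by asking for a method with Pareto optimal tradeoffs among compute, reward, and KL divergence, and suggested that it might combine the two.

Related work mostly optimizes two of these quantities at a time. On reward versus KL divergence, Yang et al. (2024) proved asymptotic optimality of best-of-$n$. Gui et al. (2024) showed that its win rate is nearly optimal when ties are negligible, and Khalaf et al. (2025) narrowed the remaining gap with a Poisson number of samples. The soft variants of Verdun et al. (2025) and Liu et al. (2026) converge to the reward-tilted optimum as $n$ grows. On reward versus compute, Huang et al. (2025) and Sriraman & Block (2026) analyzed worst-case regret at a fixed prompt with an imperfect reward model. Kalayci et al. (2025) gave adaptive stopping rules with guarantees for a known family of reward distributions. To our knowledge, no earlier method is guaranteed to compete with the best sampler in all three quantities on every instance.

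**Loss and divergence.** Prompts $x$ are drawn from a distribution $\mu$, and each $\pi_{\rm ref}(\cdot|x)$ has finite support. A *judge* prefers $y$ to $z$ with probability $\kappa_x(y,z)=1-\kappa_x(z,y)$, independently across calls. A *reward judge* prefers the larger reward $r(x,\cdot)\in\mathbb R$ and settles ties by a fair coin. Define

$$L(x,y):=E_{z\sim\pi_{\rm ref}(\cdot|x)}\,\kappa_x(z,y),$$

$$\mathcal L_x(\pi):=E_{y\sim\pi(\cdot|x)}L(x,y),\qquad \mathcal D_x(\pi):=D_{\rm KL}(\pi(\cdot|x)\|\pi_{\rm ref}(\cdot|x)).$$

Dropping the subscript denotes the average over $\mu$. Thus the *loss rate* $\mathcal L(\pi)$ is one minus the win rate against $\pi_{\rm ref}$. We omit the argument $x$ when the prompt is fixed.

**Samplers.** A *sampler* draws i.i.d. responses from $\pi_{\rm ref}(\cdot|x)$, stops after an almost surely finite number $\tau$ of them, and returns one. Its *cost* is $E[\tau]$, at one prompt or averaged over $\mu$. A general sampler may know the entire model and judge. A *black-box* sampler runs the same procedure on every prompt, and sees only the responses it has generated and their rewards or verdicts.

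**Example 1.** Let $N\ge 8$ be an integer. With probability $1-4/N$ the prompt is easy, with $N^2$ equiprobable responses of distinct rewards. Otherwise it is hard, with one good response of probability $4/N^2$ and one bad response. Let rewind-and-repeat accept the top $N$ responses of the easy prompt and the good response of the hard prompt. Its loss rate is at most $1/(2N)$, its cost is at most $2N$, and its KL divergence is $\log N+o(1)$. To reach even loss rate $1/N$, best-of-$n$ needs $n\ge N^2/8$, and its KL divergence is then at least $2\log N-O(1)$ (Appendix A.1).

Best-of-$n$ fails here because it cannot keep searching on the hard prompt without also over-optimizing on the easy one. The two prompts can be told apart by the number of samples that tie for first place, and our sampler uses only this number to decide whether to continue.

The table summarizes the tradeoff results. The *overhead* is the factor in cost that a black-box sampler needs in order to match an arbitrary sampler, with no more KL divergence and at most $1+\eta$ times the loss.

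| Quality measure | Sufficient overhead | Necessary overhead |
|---|---|---|
| Win rate, reward judge (Section 4) | $160(1+1/\eta)$ | $1/(10\eta)$ |
| Expected reward (Section 5) | $1+1/\eta$ | $1/(10\eta)$ |
| Win rate, any judge (Section 5) | $46/\eta^2$ | $1/(8000\eta^2)$ |

## 2. Derivation of the Rewind-on-Ties Policy

Consider a reward judge and parameters $\lambda>0$ and $\gamma\in[0,1/3]$. *Rewind-on-ties* repeats the following round until it returns.

1. Generate $n\sim{\rm Poi}(\lambda)$ responses. If $n=0$, start a new round.
2. Let $K$ be the number of these samples that have the highest reward in the batch.
3. Return a uniformly random one of those $K$ samples with probability
$$a(K):=\min\Big\{1,\ K2^{1-K}+\frac{\gamma}{K+1}\Big\}.$$
Otherwise discard the batch.

Fix a prompt. Group the responses into levels of equal reward, numbered $1,\dots,k$ from best to worst, and put

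$$v_i:=\lambda\,\pi_{\rm ref}(\text{level } i),\qquad t_i:=\sum_{j<i}v_j,\qquad s_i:=t_i+v_i,\qquad u_i:=t_i+\frac{v_i}2 .$$

Then $\lambda L(y)=u_i$ on level $i$. Also define

$$G(v):=P[{\rm Poi}(v)\ge4],\qquad A(v):=ve^{-v/2}+\gamma\,\frac{G(v)}v .$$

**Lemma 2.1.** *Let $w_i:=e^{-t_i}A(v_i)$ and $Z:=\sum_iw_i$. Rewind-on-ties returns level $i$ with probability $p_i:=w_i/Z$, and its policy is proportional to $\pi_{\rm ref}$ within each level. Its cost is $\lambda/Z$.*

*Proof.* In one round, the numbers of samples from the levels are independent ${\rm Poi}(v_i)$ variables. No level better than $i$ appears with probability $e^{-t_i}$. We have $a(K)=K2^{1-K}+\gamma\mathbf 1(K\ge3)/(K+1)$, and so

$$\sum_{K\ge1}e^{-v}\frac{v^K}{K!}\,a(K)=A(v).$$

A round therefore returns level $i$ with probability $w_i$. Given the counts, the samples within a level are i.i.d. from $\pi_{\rm ref}$ conditioned on that level. Rounds are independent, and Wald's identity gives the cost. ∎

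## 3. Exact Sampling from the Win Rate Optimal Policy

If compute is ignored, the best win rate vs KL tradeoffs are attained by

$$\pi^*_\lambda(y)=M_\lambda\,\pi_{\rm ref}(y)\,e^{-\lambda L(y)},\qquad M_\lambda:=1\big/E_{\pi_{\rm ref}}\big[e^{-\lambda L}\big].$$

This policy minimizes $\lambda\mathcal L_x+\mathcal D_x$, with minimum value $\log M_\lambda$, and it is the target of IPO (Azar et al., 2024). Ordinary rejection sampling does not apply directly, because $L$ is not observed. Nevertheless, Lemma 2.1 shows that rewind-on-ties with $\gamma=0$ produces exactly $\pi^*_\lambda$.

The reason is that $K2^{1-K}$ is the probability that a round robin of fair coin flips among $K$ players leaves someone undefeated. This leads to a rule for any judge, which we call the *undefeated sampler*. Generate ${\rm Poi}(\lambda)$ responses and let each pair play once. Return the sample that lost no game if there is one, and otherwise start again.

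**Theorem 3.1.** *For every judge, prompt, and $\lambda>0$, the undefeated sampler has policy $\pi^*_\lambda$ and cost $M_\lambda$. It can be run with at most two judge calls per generation.*

*Proof.* At most one sample is undefeated. Hence a round returns $y$ with probability

$$\sum_{n\ge1}e^{-\lambda}\frac{\lambda^n}{n!}\,n\,\pi_{\rm ref}(y)(1-L(y))^{n-1}=\lambda\,\pi_{\rm ref}(y)\,e^{-\lambda L(y)} .$$

A round succeeds with probability $\lambda/M_\lambda$ and uses $\lambda$ generations on average, so the cost is $M_\lambda$. Verdicts can be requested lazily: a knockout pass leaves one possible winner, which then plays the samples it has not met. ∎

Obtaining $e^{-\lambda L}$ from a Poisson number of trials is a standard Bernoulli factory, used for exponential weights by Dughmi et al. (2017). Applied directly, it draws fresh opponents for every candidate and costs $(1+\lambda)M_\lambda$. Here every sample serves as both candidate and opponent.

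**Corollary 3.2.** *For every judge, prompt, and $\theta>0$, we have $E_{\pi_{\rm ref}}[e^{-\theta L}]\le1/\theta$. Consequently, every policy satisfies $\mathcal D(\pi)\ge\log(1/\mathcal L(\pi))-1$.*

*Proof.* The success probability $\theta/M_\theta$ is at most one. Thus $\theta\mathcal L_x+\mathcal D_x\ge\log\theta$. Average over prompts and take $\theta=1/\mathcal L(\pi)$. ∎

We next show that the cost $M_\lambda$ cannot be reduced at all. Call a reference distribution together with a judge a *problem*.

**Lemma 3.3.** *Modify a problem by replacing $\pi_{\rm ref}$ with $(1-\delta)\pi_{\rm ref}+\delta\mathbf 1_{y^*}$ for a new response $y^*$, leaving the rewards and verdicts among old responses unchanged. If a black-box sampler has cost $N$ on the original problem, it returns $y^*$ on the modified problem with probability at most $\delta N$.*

*Proof.* Couple the two runs until $y^*$ first appears. The sampler first sees $y^*$ at draw $n$ with probability $\delta(1-\delta)^{n-1}P[\tau\ge n]$, where $\tau$ refers to the original problem. Sum over $n$. ∎

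**Theorem 3.4.** *If a black-box sampler has policy $\pi^*_\lambda$ on all problems, then its cost is at least $M_\lambda$ on each problem. The same holds within the class of reward judges.*

*Proof.* In Lemma 3.3, let $y^*$ beat every old response. Its loss is $\delta/2$, and the other losses change by at most $\delta$. The new optimal policy therefore gives $y^*$ probability $\delta(M_\lambda+o(1))$ as $\delta\to0$. This probability is at most $\delta N$. ∎

In the limit of negligible ties, $L$ is uniform on $[0,1]$ under a reward judge. The win rate of $\pi^*_\lambda$ is then $W=(1-e^{-\lambda})^{-1}-1/\lambda$, and

$$M_\lambda=1+\lambda W\le 1+\frac{W}{1-W}.$$

Best-of-$n$ needs $n\ge W/(1-W)$ for this win rate, so exact optimality costs at most one extra generation. With heavy ties, exactness is expensive: a prompt with a single response has $M_\lambda=e^{\lambda/2}$. The parameter $\gamma$ controls this expense.

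## 4. Win Rate vs KL Divergence vs Compute Tradeoffs

This section concerns reward judges. The theorems here and in Section 5 are proved in Appendix A. Our benchmark for compute is the coverage coefficient used by Huang et al. (2025),

$$\mathcal C_x(\pi):=E_{y\sim\pi(\cdot|x)}\frac{\pi(y|x)}{\pi_{\rm ref}(y|x)},\qquad \mathcal C(\pi):=E_{x\sim\mu}\,\mathcal C_x(\pi).$$

Jensen's inequality gives $\mathcal D_x\le\log\mathcal C_x$ and $\mathcal D\le\log\mathcal C$. The following bound is standard; see Block & Polyanskiy (2023) for approximate sampling.

**Lemma 4.1.** *Every sampler with policy $\pi$ has cost at least $\mathcal C_x(\pi)$ at prompt $x$.*

*Proof.* For each $y$, we have $\pi(y)\le\sum_nP[\tau\ge n,\ y_n=y]=\pi_{\rm ref}(y)E[\tau]$. ∎

A cost bound in terms of $\mathcal C(\pi)$ therefore compares against every way of sampling $\pi$. This includes samplers that know each prompt's reward distribution and divide their compute and KL budgets optimally among prompts.

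**Definition 4.2.** A policy $\hat\pi$ *$\eta$-matches* $\pi$ if

$$\mathcal D(\hat\pi)\le\mathcal D(\pi)\qquad\text{and}\qquad\mathcal L(\hat\pi)\le(1+\eta)\mathcal L(\pi).$$

For example, $0.1$-matching a policy with a 99% win rate requires a 98.9% win rate. We call $\pi$ *nondegenerate* if $\mathcal L(\pi)>0$, $\mathcal D(\pi)>0$, and $\mathcal C(\pi)<\infty$.

### 4.1. Upper Bounds on the Overhead

Given a price $\beta\ge0$ for divergence and a price $c>0$ for compute, set

$$\lambda=\min\{1/\beta,\ (3c)^{-1/2}\},\qquad\gamma=c\lambda^2. \tag{1}$$

**Theorem 4.3.** *Let $\hat\pi$ be the rewind-on-ties policy with parameters (1). For every prompt $x$ and every policy $\pi$,*

$$\mathcal L_x(\hat\pi)+\beta\,\mathcal D_x(\hat\pi)\le\mathcal L_x(\pi)+\beta\,\mathcal D_x(\pi)+10c\,\mathcal C_x(\pi).$$

*The cost at $x$ is at most $e^{\lambda/2}$. If $\lambda\ge1$, it is also at most $16\,\mathcal L_x(\hat\pi)/c$.*

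The last bound says that the sampler spends heavily only on prompts where it still loses often. This gives our main result.

**Theorem 4.4.** *Fix any reference model, reward, and prompt distribution. For every nondegenerate policy $\pi$ and every $\eta>0$, there are parameters $(\lambda,\gamma)$, common to all prompts, with which rewind-on-ties $\eta$-matches $\pi$ at cost at most*

$$160\,(1+1/\eta)\,\mathcal C(\pi).$$

The proof sets $c=\eta\mathcal L(\pi)/(10\,\mathcal C(\pi))$ and tunes $\beta$ to the KL budget, just as one tunes $n$ for best-of-$n$. In Example 1, it gives loss rate at most $1/N$ with cost $O(N)$ and KL divergence at most $\log N+o(1)$.

### 4.2. Lower Bounds on the Overhead

The factor $1/\eta$ is the price of not knowing which prompts are worth more samples.

**Theorem 4.5.** *For every $\eta\in(0,1/12]$ and $N\ge1$, there is an instance with two prompts, and a sampler with policy $\pi$ and cost $\mathcal C(\pi)\in[N,2N]$, such that every black-box sampler with $\mathcal L(\hat\pi)\le(1+\eta)\mathcal L(\pi)$ has cost at least $\mathcal C(\pi)/(10\eta)$.*

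This holds even if the black-box sampler is designed for the instance and has no KL constraint. In particular, no bounded overhead permits exact matching on all instances.

## 5. The Poisson Race: Expected Reward and General Judges

We now treat two other quality measures. For expected reward, assume $r\in[0,1]$ and replace the loss by $L:=1-r$. For win rate under a noisy or non-transitive judge, keep the original $L$.

Let $\psi(t):=\beta\log t+ct$, and let $T_1<T_2<\cdots$ be a unit-rate Poisson process. The *Poisson race* generates a response $y_i$ with a score $S_i\in[0,1]$ as long as

$$\psi(T_i)<\min_{j<i}\,\{S_j+\psi(T_j)\}.$$

It then returns the response that minimizes $S_j+\psi(T_j)$. For expected reward, the score is $S_i=1-r(y_i)$. For a general judge, we first generate a panel of $m$ responses, and $S_i$ is the fraction of the panel that beats $y_i$.

When $c=0$, this is the Gumbel process construction of Maddison et al. (2014), also known as the Poisson functional representation (Li & El Gamal, 2018). The linear term charges for compute.

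**Theorem 5.1.** *Fix any instance, any nondegenerate $\pi$, and $\eta\in(0,1]$. With suitable parameters common to all prompts, the Poisson race $\eta$-matches $\pi$ at cost at most*

- *$(1+1/\eta)\,\mathcal C(\pi)$ for expected reward;*
- *$46\,\mathcal C(\pi)/\eta^2$ for win rate under any judge, including the cost of the panel.*

**Theorem 5.2.** *Theorem 4.5 also holds for expected reward. For every $\eta\in(0,1/12]$ and $N\ge1$, there is an instance with three prompts and a non-transitive judge, and a sampler with policy $\pi$ and cost $\mathcal C(\pi)\in[3N,4N]$, such that every black-box sampler with $\mathcal L(\hat\pi)\le(1+\eta)\mathcal L(\pi)$ has cost at least $\mathcal C(\pi)/(8000\eta^2)$.*

## 6. Conclusion

We determined, up to universal constants, the compute overhead that black-box sampling needs to approach the Pareto frontier of quality, KL divergence, and compute. For reward judges, the optimal order is attained by a combination of best-of-$n$ and rewind-and-repeat (Theorems 4.4 and 4.5). A Poisson race attains it for expected reward and for general judges (Theorems 5.1 and 5.2). For sampling the win rate optimal policy itself, we found the exact optimal cost on every prompt (Theorems 3.1 and 3.4).

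Our measure of compute is the expected number of complete generations. It excludes latency and blockwise decoding. It also excludes judge calls, of which the general-judge race makes $m$ per candidate. We have not optimized the constants or modeled errors in the reward, and the optimal number of judge calls in Theorem 5.1 remains open.

## Impact Statement

These results may reduce the compute needed to align a model within a fixed drift budget. The guarantees concern the supplied reward or judge, so they apply equally when that signal is mistaken or malicious.

## A. Proofs

### A.1. Details of Example 1

Accepting a top set of mass $w$ gives cost $1/w$, loss rate $w/2$, and KL divergence $\log(1/w)$. Taking $w=1/N$ and $w=4/N^2$ gives the claims for rewind-and-repeat.

The hard prompt contributes at least $\frac4N\cdot\frac12(1-4/N^2)^n$ to the loss rate of best-of-$n$. A loss rate of at most $1/N$ therefore forces $1-4n/N^2\le1/2$, that is, $n\ge N^2/8$. The loss rate on the easy prompt is then at most $\frac1{n+1}+\frac1{2N^2}\le 9/N^2$. By Corollary 3.2, the KL divergence on that prompt is at least $\log(N^2/9)-1$. ∎

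### A.2. Proofs of Section 4

Fix a prompt and use the notation of Section 2. We first collect some elementary bounds.

Let $\omega(v):=1-e^{-v/2}\ge v/(2+v)$. Markov's inequality for the factorial moments of a Poisson variable gives

$$G(v)\le\min\{1,\ v/4,\ v^2/12,\ v^3/24,\ v^4/24\}.$$

Since $1/\omega\le1+2/v$, it follows that

$$G\le\tfrac32\omega,\qquad G/v\le\tfrac5{12}\omega,\qquad G/v^2\le\tfrac16\omega,\qquad G/v^3\le\tfrac18\omega. \tag{2}$$

By telescoping,

$$\sum_ie^{-t_i/2}\omega(v_i)\le1. \tag{3}$$

We also have

$$\sum_{j\le i}w_j\ge\sum_{j\le i}v_je^{-u_j}\ge s_ie^{-s_i/2},\qquad\sum_{j>i}w_j\le e^{-s_i}. \tag{4}$$

The first bound uses Jensen's inequality and $\sum_{j\le i}v_ju_j=s_i^2/2$. The second holds because a round can return a level after $i$ only if the first $i$ levels are absent. For $P_i:=\sum_{j\le i}p_j$, these bounds imply

$$P_i\ge\frac{s_i}{1+s_i},\qquad 1-P_i\le\frac{e^{-s_i/2}}{s_i+e^{-s_i/2}}\le\frac{2e^{-s_i/2}}{1+s_i}. \tag{5}$$

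We may assume $\mathcal C_x(\pi)<\infty$. Let $q_i:=\pi(\text{level }i)$, $Q_i:=\sum_{j\le i}q_j$, and $\chi:=\sum_iq_i^2/v_i$. The Cauchy–Schwarz inequality gives

$$\chi\le\mathcal C_x(\pi)/\lambda,\qquad Q_i^2\le\chi s_i. \tag{6}$$

Put $\Delta_i:=Q_i-P_i$, so that $\Delta_0=\Delta_k=0$ and $p_i-q_i=\Delta_{i-1}-\Delta_i$. Finally, let $B(v):=A(v)+e^{-v}\le1$.

**Lemma A.1.** *For $1\le i\le k$, we have $\Delta_{i-1}\le\chi e^{-t_i/2}B(v_i)$ and $\Delta_i\le\chi e^{-s_i/2}$.*

*Proof.* For $P\in(0,1]$ and $Q\in[0,1]$, we have $Q-P\le Q^2(1-P)/P$. This is trivial if $Q\le P$, and otherwise follows from $Q-P\le Q(1-P)$. For $i\ge2$, (4) and (6) then give

$$\Delta_{i-1}\le\chi t_i\,\frac{\sum_{j\ge i}w_j}{\sum_{j<i}w_j}\le\chi t_i\,\frac{e^{-t_i}B(v_i)}{t_ie^{-t_i/2}}.$$

The case $i=1$ is trivial. The second claim follows from the first, $B\le1$, and $\Delta_k=0$. ∎

**Lemma A.2.** $\sum_i(p_i-q_i)u_i\le\frac{13}4\chi$.

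*Proof.* Since $u_{i+1}-u_i=(v_i+v_{i+1})/2$, summation by parts and Lemma A.1 give

$$\sum_i(p_i-q_i)u_i=\sum_i\frac{v_i}2(\Delta_{i-1}+\Delta_i)\le\frac\chi2\sum_ie^{-t_i/2}\,v_i\big(B(v_i)+e^{-v_i/2}\big).$$

For $v\ge0$, we have $v^2+2v\le6(v/2+v^2/8+v^3/48)\le6(e^{v/2}-1)$. With (2) and $\gamma\le1/3$, this yields

$$v\big(B(v)+e^{-v/2}\big)\le(v^2+2v)e^{-v/2}+\gamma G(v)\le\tfrac{13}2\omega(v).$$

Now apply (3). ∎

**Lemma A.3.** *Let $F(q):=\sum_iq_i\big(u_i+\log(q_i/v_i)\big)$. Then $F(p)-F(q)\le\frac{13}3\gamma\chi$.*

*Proof.* Define

$$h_i:=1+\gamma e^{v_i/2}\frac{G(v_i)}{v_i^2},\qquad\phi_i:=\log h_i\ge0,\qquad\alpha_i:=e^{-v_i/2}h_i .$$

By (2), $1-\alpha_i\ge\frac56\omega(v_i)$. In particular, $\phi_i\le v_i/2$. Since $p_i=v_ie^{-u_i}h_i/Z$, we have $F(q)=D_{\rm KL}(q\|p)+\sum_iq_i\phi_i-\log Z$. Hence

$$F(p)-F(q)=\sum_i\phi_i\Delta_{i-1}+\Big[-\sum_i\phi_i\Delta_i-D_{\rm KL}(q\|p)\Big]. \tag{7}$$

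*The first sum.* Write $B(v)=(ve^{-v/2}+e^{-v})+\gamma G(v)/v$. Use $\phi_i\le h_i-1$ on the first part and $\phi_i\le v_i/2$ on the second. By (2),

$$\phi_iB(v_i)\le\gamma\,G(v_i)\Big(\frac1{v_i}+\frac1{v_i^2}+\frac12\Big)\le\tfrac43\gamma\,\omega(v_i).$$

Lemma A.1 and (3) now bound the first sum in (7) by $\frac43\gamma\chi$.

*The bracket.* Define

$$\Phi_j:=\sum_{i<j}\phi_i,\qquad\Lambda:=\sum_jp_je^{\Phi_j},\qquad\tilde p_j:=\frac{p_je^{\Phi_j}}\Lambda,\qquad R:=D_{\rm KL}(q\|\tilde p).$$

Since $-\Delta_i\le1-Q_i$, the bracket is at most

$$\sum_jq_j\Phi_j-D_{\rm KL}(q\|p)=\log\Lambda-R.$$

We compare both terms with $\sigma:=\max_is_i/(1+s_i)^2\le1/4$. Observe that $1/(1+s_i)\le\sigma(1+1/s_i)\le\sigma(1+1/v_i)$. By (5) and (2),

$$\begin{aligned}
\Lambda-1&=\sum_i(1-P_i)\,e^{\Phi_i}(h_i-1)\\
&\le2\gamma\sigma\sum_i\Big(\prod_{j<i}\alpha_j\Big)G(v_i)\Big(\frac1{v_i^2}+\frac1{v_i^3}\Big)\\
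&\le2\gamma\sigma\cdot\frac7{24}\cdot\frac65\sum_i\Big(\prod_{j<i}\alpha_j\Big)(1-\alpha_i)\ \le\ \tfrac34\gamma\sigma,
\end{aligned}$$

where the last sum telescopes to at most one. In particular, $\Lambda\le17/16$.

Next, $\tilde P_i:=\sum_{j\le i}\tilde p_j\ge P_i/\Lambda$. The variational inequality $R\ge E_qf-\log E_{\tilde p}e^f$, with $f(j)=-\mathbf 1(j\le i)$, gives

$$R\ge(1-e^{-1})\tilde P_i-Q_i\ge P_i/2-Q_i .$$

By (5) and (6),

$$Q_i\le P_i/4+Q_i^2/P_i\le P_i/4+\chi(1+s_i).$$

Thus $P_i\le4R+4\chi(1+s_i)$. Dividing by $1+s_i$ and using (5) shows that $\sigma\le4(R+\chi)$. Since $\gamma\le1/3$,

$$\log\Lambda-R\le3\gamma(R+\chi)-R\le3\gamma\chi .$$

Adding the two bounds in (7) proves the lemma. ∎

**Proof of Theorem 4.3.** By data processing, $\lambda\mathcal L_x(\pi)+\mathcal D_x(\pi)\ge F(q)+\log\lambda$. Equality holds for $\hat\pi$ and $p$, by Lemma 2.1. Lemma A.3, (6), and $c=\gamma/\lambda^2$ therefore give

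$$\mathcal L_x(\hat\pi)+\mathcal D_x(\hat\pi)/\lambda\le\mathcal L_x(\pi)+\mathcal D_x(\pi)/\lambda+10c\,\mathcal C_x(\pi).$$

If $\lambda=1/\beta$, this is the claim. Otherwise $\gamma=1/3$ and $0\le\beta<1/\lambda$. Since then $13/4\le10\gamma$, Lemma A.2 gives

$$\mathcal L_x(\hat\pi)\le\mathcal L_x(\pi)+10c\,\mathcal C_x(\pi).$$

The claim is the combination of these two inequalities with weights $\beta\lambda$ and $1-\beta\lambda$.

By (4), the cost $\lambda/Z$ is at most $e^{\lambda/2}$. Now let $\lambda\ge1$. For $K\sim{\rm Poi}(v)$, we have $A(v)\ge P[K=1]$ and

$$vA(v)=\sum_{j\ge1}(j+1)\,a(j)\,P[K=j+1]\ge\gamma P[K\ge2].$$

For a level with $t_i\le1$ and $K\sim{\rm Poi}(v_i)$, it follows that

$$\int_{t_i}^{s_i}ze^{-z}\,dz=e^{-t_i}\big(t_iP[K=1]+(1+t_i)P[K\ge2]\big)\le w_i\Big(t_i+\frac{2v_i}\gamma\Big)\le\frac4\gamma w_iu_i .$$

These intervals cover $[0,1]$. Hence

$$Z\lambda\,\mathcal L_x(\hat\pi)=\sum_iw_iu_i\ge\frac\gamma4\Big(1-\frac2e\Big)\ge\frac\gamma{16},$$

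which rearranges to $\lambda/Z\le16\,\mathcal L_x(\hat\pi)/c$. ∎

**Proof of Theorem 4.4.** Set $c=\eta\mathcal L(\pi)/(10\,\mathcal C(\pi))$, and let $\hat\pi_\beta$ be the policy given by (1). At each prompt it is continuous in $\beta$. By Lemma 4.1 and Theorem 4.3, $\mathcal D_x(\hat\pi_\beta)\le\lambda/2$. Dominated convergence shows that $\mathcal D(\hat\pi_\beta)$ is continuous on $[0,\infty)$ and tends to zero as $\beta\to\infty$.

If $\mathcal D(\hat\pi_0)\le\mathcal D(\pi)$, take $\beta=0$. Otherwise take $\beta$ with $\mathcal D(\hat\pi_\beta)=\mathcal D(\pi)$. In both cases,

$$\mathcal D(\hat\pi_\beta)\le\mathcal D(\pi),\qquad\beta\,\mathcal D(\hat\pi_\beta)=\beta\,\mathcal D(\pi). \tag{8}$$

Averaging Theorem 4.3 over prompts now gives $\mathcal L(\hat\pi_\beta)\le(1+\eta)\mathcal L(\pi)$. If $\lambda<1$, the cost is below $2$. If $\lambda\ge1$, it is at most $16(1+\eta)\mathcal L(\pi)/c=160(1+1/\eta)\,\mathcal C(\pi)$. Since $\mathcal C(\pi)\ge1$, the bound holds in both cases. ∎

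**Proof of Theorem 4.5.** Let the responses be $0$ and $1$, with $r(y)=y$. With probability $2\eta$ the prompt is *solvable*, and $\pi_{\rm ref}(1)=\delta:=2\eta/N$. Otherwise it is *unsolvable*, and $\pi_{\rm ref}(0)=1$. The benchmark waits for $1$ on the solvable prompt and returns its first sample on the other. Its cost is $\mathcal C(\pi)=N+1-2\eta$, and $\mathcal L(\pi)\le1/2$.

Returning $0$ on the solvable prompt adds $1/2$ to the loss. A sampler with $\mathcal L(\hat\pi)\le(1+\eta)\mathcal L(\pi)$ must therefore return $1$ there with probability at least $1/2$. If it is black-box, Lemma 3.3 shows that its cost on the unsolvable prompt is at least $1/(2\delta)$. Its average cost is thus at least $(1-2\eta)N/(4\eta)\ge\mathcal C(\pi)/(10\eta)$. ∎

### A.3. Proofs of Section 5

**Lemma A.4.** *Fix a prompt, $\beta\ge0$, and $c>0$. Let the pairs $(y_i,S_i)$ be i.i.d. and independent of the arrival times, with $y_i\sim\pi_{\rm ref}$ and $S_i\in[0,1]$. Let $I$ be the index that the race returns, and let $\hat\pi$ be the law of $y_I$. Then, for every $\pi$ with finite coverage,*

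$$E[S_I+cT_I]+\beta\,\mathcal D_x(\hat\pi)\le E_{y\sim\pi}E[S\,|\,y]+\beta\,\mathcal D_x(\pi)+c\,\mathcal C_x(\pi).$$

*The cost of the race is at most $\min\{E[S_I+cT_I]/c,\ 1+1/c\}$.*

*Proof.* Scores are nonnegative and $\psi$ is strictly increasing. Hence $I$ is the almost surely unique minimizer of $S_i+\psi(T_i)$ over the entire infinite process.

We use the Poisson functional representation (Li & El Gamal, 2018), a consequence of the mapping theorem for Poisson processes. Let $f=\pi/\pi_{\rm ref}$ and $J=\arg\min_iT_i/f(y_i)$. Then $\xi:=T_J/f(y_J)$ is standard exponential and independent of $(y_J,S_J)$. Moreover, $y_J\sim\pi$, and $S_J$ has the original conditional law given $y_J$. Therefore

$$E[S_I+\psi(T_I)]\le E[S_J+\psi(T_J)]=E_{y\sim\pi}E[S\,|\,y]+\beta\big(\mathcal D_x(\pi)+E\log\xi\big)+c\,\mathcal C_x(\pi).$$

For $g=\hat\pi/\pi_{\rm ref}$, we have $T_I/g(y_I)\ge\min_iT_i/g(y_i)$, and this minimum is also standard exponential. Thus $E\log T_I\ge\mathcal D_x(\hat\pi)+E\log\xi$. Combining the two inequalities proves the first claim.

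The time $t^*:=\psi^{-1}(S_I+\psi(T_I))$ is the first time at which $\psi$ reaches the running minimum, so it is a stopping time. The race generates no response that arrives after $t^*$, and its cost is at most $E[t^*]$ by optional stopping. For each $i$, we have $\psi(T_i+S_i/c)\ge S_i+\psi(T_i)\ge\psi(t^*)$, so $t^*\le T_i+S_i/c$. Take $i=I$ and $i=1$. ∎

**Proof of Theorem 5.1.** In both settings, $E[S\,|\,y]=L(y)$. For a general judge, apply Lemma A.4 conditionally on the panel and then average. The inequality is preserved because KL divergence is convex.

Fix $\zeta>0$ and set $c=\zeta\mathcal L(\pi)/\mathcal C(\pi)$. We first check that $\beta$ can be chosen to satisfy (8). Only arrivals up to $T_1+1/c$ can win, and the winner is almost surely unique at each $\beta$. Hence the policy at each prompt is continuous in $\beta$. Its KL divergence is bounded uniformly in $x$ and $\beta$, by Lemma 4.1 and the cost bound. Finally, Lemma A.4 with $\pi_{\rm ref}$ as the comparator gives $\mathcal D_x(\hat\pi_\beta)\le(1+c)/\beta$. The argument for (8) therefore applies.

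With this $\beta$, averaging Lemma A.4 over prompts gives

$$E[S_I+cT_I]\le(1+\zeta)\mathcal L(\pi). \tag{9}$$

The race thus costs at most $(1+1/\zeta)\,\mathcal C(\pi)$, apart from the panel. For expected reward, $S_I=L(y_I)$, and taking $\zeta=\eta$ finishes the proof.

For a general judge, take $\zeta=\eta/4$ and $m=\lceil2.5\,\mathcal C(\pi)/\zeta^2\rceil$. We must bound how much the winning score understates the true loss. Pointwise,

$$(1-\zeta)L(y_I)\le S_I+cT_I+\sum_i\big((1-\zeta)L(y_i)-S_i-cT_i\big)_+ . \tag{10}$$

By Campbell's formula, the sum has expectation $E\big[((1-\zeta)L(y)-S)_+^2\big]/(2c)$, where $y\sim\pi_{\rm ref}$. Given $y$, the variable $mS$ is binomial with parameters $m$ and $L=L(y)$. For $z\ge0$, the lower-tail Chernoff bound gives

$$P[(1-\zeta)L-S\ge z\mid y]\le e^{-m(\zeta L+z)^2/(2L)}\le e^{-m\zeta^2L/2}\,e^{-m\zeta z}.$$

Integrate against $2z\,dz$ and apply Corollary 3.2 with $\theta=m\zeta^2/2$. The expected sum in (10) is at most

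$$\frac1{2c}\cdot\frac2{m^2\zeta^2}\cdot\frac2{m\zeta^2}=\frac{2\,\mathcal C(\pi)}{m^3\zeta^5\mathcal L(\pi)} .$$

Corollary 3.2 and $\mathcal D\le\log\mathcal C$ imply $\mathcal L(\pi)\mathcal C(\pi)\ge1/e$. Since $2.5^3>2e^2$, the last display is at most $\zeta\mathcal L(\pi)$. By (9) and (10),

$$\mathcal L(\hat\pi)\le\frac{1+2\zeta}{1-\zeta}\,\mathcal L(\pi)\le(1+\eta)\mathcal L(\pi).$$

The total cost is at most $m+(1+4/\eta)\,\mathcal C(\pi)\le46\,\mathcal C(\pi)/\eta^2$. ∎

**Proof of Theorem 5.2.** For expected reward, use the instance of Theorem 4.5. Now $\mathcal L(\pi)\le1$ and an error on the solvable prompt adds $1$ to the loss, so the same argument applies.

For general judges, let the responses be $0,1,2,\bot$. Response $i$ beats $i+1 \pmod 3$, and all three beat $\bot$. There are three equally likely prompts $x\in\mathbb Z_3$, with

$$\pi_{\rm ref}(x|x)=\frac{1/3+2\eta}N,\qquad\pi_{\rm ref}(x\pm1|x)=\frac{1/3-\eta}N,\qquad\pi_{\rm ref}(\bot|x)=1-\frac1N .$$

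The values of $NL$ at $x-1$, $x$, and $x+1$ are $\frac12-\frac32\eta$, $\frac12$, and $\frac12+\frac32\eta$. At $\bot$ the value is at least $1$. The benchmark waits for $x-1$. Its cost is $\mathcal C(\pi)=N/(1/3-\eta)\in[3N,4N]$, and $\mathcal L(\pi)\le1/(2N)$.

Any other output adds at least $3\eta/(2N)$ to the loss. A sampler with $\mathcal L(\hat\pi)\le(1+\eta)\mathcal L(\pi)$ must therefore output $x-1$ with probability at least $2/3$. Suppose it is black-box with finite cost, and stop it after $n=\lfloor6E[\tau]\rfloor$ generations. By Markov's inequality, it still identifies $x$ with probability at least $1/2$. The judge is the same on all three prompts, so this guess depends only on $n$ draws and independent randomness.

Let $\rho$ be the reference distribution above with $\eta=0$. Draws from $\rho$ identify $x$ with probability at most $1/3$. Also,

$$D_{\rm KL}(\pi_{\rm ref}(\cdot|x)\|\rho)\le\sum_{y:\rho(y)>0}\frac{(\pi_{\rm ref}(y|x)-\rho(y))^2}{\rho(y)}=\frac{18\eta^2}N .$$

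Pinsker's inequality gives $1/2\le1/3+3\eta\sqrt{n/N}$, so $n\ge N/(324\eta^2)$. Hence

$$E[\tau]\ge\frac N{1944\,\eta^2}\ge\frac{\mathcal C(\pi)}{8000\,\eta^2}.\qquad∎$$
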